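\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathds{1}}
\newcommand{\Df}{\mathsf{D}}
\newcommand{\rate}{\mathsf{r}}
\newcommand{\capa}{\mathsf{c}}
\newcommand{\NN}{\Delta_\rho^{\otimes n}}
\newcommand{\BB}{\mathcal{B}}

\title{\textbf{Sharper Bounds on Quantum Communication for Common Randomness
Generation with Isotropic States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob share unlimited copies of the two-qubit isotropic state with correlation $\rho$.
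They want to agree on a random string of min-entropy $k$ using one quantum message from Alice.
Dong and Yao showed that this takes at least $\frac{1-\rho^2}{1+\rho^2}k-o(k)$ qubits.
For protocols with vanishing error, we replace the denominator by
$\max\{1,4\rho^2/(1+\sqrt\rho)\}$, which improves the bound for every $0<\rho<1$.
For $\rho\le0.6748$ the new bound is tight: the cost is $(1-\rho^2)k+o(k)$, so qubits are no better
than bits. For $\rho<2/3$ we also prove that the success probability is exponentially small below
this rate. In the other direction, we give a protocol that beats standard superdense coding for every
$\rho<1$ at which the latter beats classical communication.
As an application, the classical capacity of a noiseless qubit channel assisted by unlimited isotropic
states is $2-\Theta(1-\rho)$ as $\rho\to1$, without the logarithmic loss of standard superdense coding.
\end{abstract}

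\section{Introduction}

In \emph{common randomness} (CR) generation, two parties turn a noisy shared resource into identical
random strings, and pay for the communication they use~\cite{AC98}.
If the resource is an unlimited supply of $\rho$-correlated bits, then $k$ bits of CR cost
$(1-\rho^2)k+o(k)$ bits of one-way communication. Guruswami and Radhakrishnan~\cite{GR16} found the
whole trade-off between this cost and the success probability.

The quantum analogue of a pair of $\rho$-correlated bits is the \emph{isotropic state}
\[
\Phi_\rho=\rho\,|\Phi\rangle\langle\Phi|+(1-\rho)\frac{\id}{4},
\qquad |\Phi\rangle=\frac{|00\rangle+|11\rangle}{\sqrt2}.
\]
Dong and Yao~\cite{DY23} studied CR generation from unlimited copies of $\Phi_\rho$. They settled the
case of a classical message and left a gap in the case of a quantum message.
Write $\rate(\rho)$ for the optimal number of qubits that Alice sends per bit of CR, with vanishing
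error. Their results give
\begin{equation}\label{eq:old}
\frac{1-\rho^2}{1+\rho^2}\;\le\;\rate(\rho)\;\le\;\frac{1-\rho^2}{\max\{1,\,2-H(\Phi_\rho)\}}.
\end{equation}
The upper bound comes from sending the classical message by superdense coding~\cite{Hir01,Bow01}.
This helps when $\rho>\rho_1$, where $\rho_1\approx0.7476$ solves $H(\Phi_{\rho_1})=1$.
The two sides of \eqref{eq:old} differ for every $0<\rho<1$.

A closely related quantity is the classical capacity $\capa(\rho)$ of a noiseless qubit channel
assisted by unlimited copies of $\Phi_\rho$~\cite{HHHLT01}. The corresponding bounds in~\cite{DY23} are
$\max\{1,2-H(\Phi_\rho)\}\le\capa(\rho)\le1+\rho^2$.

We show that the lower bound in \eqref{eq:old} is not tight for any $0<\rho<1$.
The upper bound is tight on more than two thirds of the parameter range, and it is not tight for any
$\rho_1<\rho<1$.

\subsection{Our results}

Throughout, the parties share unlimited copies of $\Phi_\rho$, and communication goes only from Alice
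to Bob. Let
\[
U(\rho)=\max\left\{1,\ \frac{4\rho^2}{1+\sqrt\rho}\right\}.
\]
Then $U(\rho)<1+\rho^2$ for $0<\rho<1$. Also $U(\rho)=1$ for $\rho\le\rho_0$, where
$\rho_0=0.6748\ldots$ solves $4\rho_0^2=1+\sqrt{\rho_0}$.
Our main result is proved in Section~\ref{sec:quantum}.

\begin{theorem}[informal]\label{thm:intro1}
For every $\rho\in[0,1]$, protocols with vanishing error obey
\[
\rate(\rho)\ge\frac{1-\rho^2}{U(\rho)}\qquad\text{and}\qquad\capa(\rho)\le U(\rho).
\]
For $\rho\le\rho_0$ these bounds are attained: $\rate(\rho)=1-\rho^2$ and $\capa(\rho)=1$.
\end{theorem}

For example, $\rate(2/3)=5/9$, where \eqref{eq:old} gives the lower bound $5/13$.
Evaluated numerically, the largest ratio between the upper and lower bounds on $\rate(\rho)$ falls
from about $1.56$ to about $1.20$.
In Section~\ref{sec:upper} we also improve the protocol.

\begin{theorem}[informal]\label{thm:intro2}
For $\rho_1<\rho<1$ we have $\capa(\rho)>2-H(\Phi_\rho)$, and the upper bound in \eqref{eq:old} is
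strict. As $\rho\to1$,
\[
\capa(\rho)=2-\Theta(1-\rho)\qquad\text{and}\qquad\rate(\rho)=\frac{1-\rho^2}{2-\Theta(1-\rho)}.
\]
\end{theorem}

Standard superdense coding achieves only $2-\Theta\big((1-\rho)\log\frac1{1-\rho}\big)$ bits per qubit.
Section~\ref{sec:strong} treats protocols that rarely succeed.

\begin{theorem}[informal]\label{thm:intro3}
Let $0<\rho<2/3$, $C=1-\rho^2$ and $\gamma\in(0,1)$. To agree on a string of min-entropy $k$ with
probability $2^{-\gamma k}$, Alice must send at least
\[
\Big(C(1-\gamma)-2\sqrt{C(1-C)\gamma}-O_\rho(\gamma)\Big)k-o(k)
\]
qubits.
\end{theorem}

Apart from the $O_\rho(\gamma)$ term, this is the cost of the classical protocol of~\cite{GR16}.
We do not determine $\rate(\rho)$ for $\rho_0<\rho<1$. For $\rho\ge2/3$ we do not improve the bound
of~\cite{DY23} on protocols with exponentially small success probability.

\subsection{Related work}

The closest work is~\cite{DY23}, whose Theorem~5.1 is the best earlier lower bound that we know for
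this problem. Bao, Dong, Ou and Yao~\cite{BDOY23} treated erasure noise with a classical message.
Devetak and Winter~\cite{DW04} and, recently, Wilde~\cite{Wil26} studied the amount of CR that can be
distilled per copy of a quantum state. In our setting the copies are free.

Horodecki, Horodecki, Horodecki, Leung and Terhal~\cite{HHHLT01} expressed the assisted capacity as an
optimization over arbitrarily many copies. Horodecki and Piani~\cite{HP12} observed that symmetrically
extendible states give no advantage in dense coding, which already gives $\capa(\rho)=1$ for
$\rho\le2/3$. Their observation and hypercontractivity can also be combined to derive the
vanishing-error rate $\rate(\rho)$ in that range. The proof of Theorem~\ref{thm:intro1} does not use
extendibility, and its tight range goes beyond $2/3$. Gains from collective encoding in dense coding
have been obtained for a different, rank-two state through nonadditivity of the entanglement of
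purification~\cite{SL26}.

Entropy contraction with quantum side information is studied in~\cite{GR22,HGNW26}.
Sharp entropy bounds for products of qubit depolarizing channels appear in~\cite{BM26}.
We need to allow side information while keeping the exact coefficient $\rho^2$, and we pay for this
with a small additive term.

Morgan and Winter~\cite{MW14} proved a pretty strong converse for degradable channels.
Kondra et al.~\cite{KBKBW26} proved exponential strong converses for degradable and antidegradable
channels by extending a no-cloning estimate with polynomials. Their finite-block bounds depend on the
number of channel uses. Theorem~\ref{thm:intro3} is in the same spirit, but needs an estimate that is
independent of the number of copies.

\subsection{Techniques}

The lower bound of~\cite{DY23} applies King's hypercontractivity~\cite{Kin14} with Alice's message as a
spectator. In entropic form, it says that noise contracts the conditional entropy deficit by $\rho^2$,
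up to an additive term of $1-\rho^2$ times the entropy of the message.
We make the additive term at least four times smaller. For one qubit, we bound it by the information in
a measurement with a uniform outcome. For many qubits, we perform that measurement and apply induction
to each outcome. The idea of conditioning on a measurement in an unbiased basis comes from King's
additivity proof for unital qubit channels~\cite{Kin02}.

In the protocol, Alice deliberately adds noise to her qubits and keeps the environment of that noise.
The parties then distill EPR pairs by state redistribution~\cite{DY08,YD09}.
The communication is governed by the \emph{increase} in entropy caused by the original noise.
Since the added noise moves the state away from the point where the entropy has infinite slope, this
increase is $O(1-\rho)$. Local noise is also known to help in key distillation~\cite{KGR05}.

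For small success probability, we write a second moment of Bob's test as a value of a polynomial in two
variables. The polynomial is bounded on one complex domain and very small on another.
The domains overlap when $\rho<2/3$.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional, and $\log$ has base $2$. A random variable has min-entropy
at least $k$ if each value has probability at most $2^{-k}$.
We write $H$ for von Neumann entropy, $I$ for (conditional) mutual information and
$D(\cdot\|\cdot)$ for relative entropy. We use the chain rule, data processing and
$I(R;Q)\le2H(Q)$ without further comment.

\subsection{Quantum mechanics}

Let $P_1,P_2,P_3$ be the Pauli matrices. The depolarizing channel is
$\Delta_\rho(M)=\rho M+(1-\rho)\Tr[M]\,\id/2$. It is self-adjoint, fixes $\id$, and multiplies each
$P_j$ by $\rho$. Applied to either half of an EPR pair, it gives $\Phi_\rho$.

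We denote input qubits by $R^n=R_1\cdots R_n$, and the result of applying $\Delta_\rho$ to $R_i$ by
$B_i$. For a state $\sigma$ on $n$ qubits $R^n$ and an arbitrary register $S$, the
\emph{conditional entropy deficit} is
\[
\Df(R^n|S)=n-H(R^nS)+H(S)=D\big(\sigma\,\big\|\,2^{-n}\id\otimes\sigma_S\big).
\]

For $\omega>0$ and Hermitian $W$, define
\[
\Gamma_\omega(W)=\frac1{\ln2}\int_0^\infty\Tr\big[W(\omega+u)^{-1}W(\omega+u)^{-1}\big]\,du .
\]
This is invariant under conjugating both arguments by a unitary, and
$\Gamma_{a\omega}(bW)=\frac{b^2}{a}\Gamma_\omega(W)$ for $a>0$ and real $b$.
By a theorem of Lieb~\cite{Lie73} it is jointly convex in $(\omega,W)$. Hence
\begin{equation}\label{eq:subadd}
\Gamma_{\omega+\omega'}(W+W')\le\Gamma_\omega(W)+\Gamma_{\omega'}(W').
\end{equation}
If $\omega$ and $\omega+W$ are positive definite states, Taylor's formula gives
\begin{equation}\label{eq:taylor}
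D(\omega+W\|\omega)=\int_0^1(1-r)\,\Gamma_{\omega+rW}(W)\,dr .
\end{equation}

\subsection{Hypercontractivity and entropy contraction}

On $n$ qubits, write $\tr=2^{-n}\Tr$. The following known inequality is used in
Section~\ref{sec:strong}.

\begin{theorem}[\cite{Kin14}, Theorem 1]\label{thm:king}
Let $0<\rho<1$, $\delta>0$, $q=1+\delta$ and $p=1+\rho^2\delta$. Every $M\ge0$ on $n$ qubits satisfies
$\big(\tr[\NN(M)^q]\big)^{1/q}\le\big(\tr[M^p]\big)^{1/p}$.
\end{theorem}

Our main lower bound rests on a new inequality. Put
\[
\kappa=2\rho^2\,\frac{1-\sqrt\rho}{1+\sqrt\rho}
=\frac{2\rho^2(1-\rho^2)}{(1+\sqrt\rho)^2(1+\rho)}.
\]
Since $(1+\sqrt\rho)^2(1+\rho)\ge8\rho\ge8\rho^2$, we have
\begin{equation}\label{eq:kappa}
\kappa\le\frac{1-\rho^2}{4},\qquad\text{and also}\qquad
2\rho^2+\kappa=\frac{4\rho^2}{1+\sqrt\rho}.
\end{equation}
In particular $U(\rho)<1+\rho^2$ for $0<\rho<1$.

\begin{theorem}[Entropy contraction with side information]\label{thm:contraction}
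For every $\rho\in[0,1]$, every $n$, every register $Q$ and every state on $QR^n$,
\[
\Df(B^n|Q)\le\rho^2\,\Df(R^n|Q)+\kappa\,H(Q).
\]
\end{theorem}

\begin{remark}
Differentiating the generalized hypercontractivity inequality~\cite[Theorem 2.8]{DY23} at $p=q=1$ gives
the same statement with $1-\rho^2$ in place of $\kappa$.
\end{remark}

We first treat a single qubit.

\begin{lemma}\label{lem:one}
Let $0<\rho<1$, and let $\sigma$ be a state on a qubit $R$ and a register $S$. There is an orthonormal
basis of $R$ whose measurement outcome $Y$ satisfies
\[
\Df(B|S)\le\rho^2\,\Df(R|S)+\kappa\,I(Y;S).
\]
\end{lemma}

\begin{proof}
Since $\Delta_\rho$ commutes with unitary conjugations, we may assume that $\sigma_R$ is diagonal.
Let $Y_j$ be the outcome of measuring $P_j$ on $R$. Then $Y_1$ and $Y_2$ are uniform. We prove
\begin{equation}\label{eq:avg}
\Df(B|S)\le\rho^2\,\Df(R|S)+\frac\kappa2\big(I(Y_1;S)+I(Y_2;S)\big),
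\end{equation}
so that one of $Y_1,Y_2$ has the required property. By mixing in a little of the maximally mixed state
and using continuity, it suffices to prove \eqref{eq:avg} for $\sigma>0$.

Expand $\sigma=\bar\sigma+W_1+W_2+W_3$, where $\bar\sigma=\frac{\id}{2}\otimes\sigma_S$ and
$W_j=P_j\otimes T_j$ with $T_j$ Hermitian. Dephasing $R$ in the eigenbasis of $P_j$ maps $\sigma$ to
$\bar\sigma+W_j$. Put
\[
W=W_1+W_2,\qquad\xi=\bar\sigma+W_3,\qquad\xi'=\bar\sigma+\rho W_3 .
\]
The state on $BS$ is $\xi'+\rho W$. The relative entropy between a state and its dephasing is the
difference of their entropies, so
\begin{align}
\Df(R|S)&=D(\xi\|\bar\sigma)+D(\xi+W\|\xi),\label{eq:splitR}\\
\Df(B|S)&=D(\xi'\|\bar\sigma)+D(\xi'+\rho W\|\xi').\label{eq:splitB}
\end{align}

Let $g_j(r)=\Gamma_{\bar\sigma+rW_j}(W_j)$ for $r\in[-1,1]$. This function is convex. It is also even,
as conjugation by a Pauli matrix other than $P_j$ shows. Hence it is nondecreasing on $[0,1]$.
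By \eqref{eq:taylor},
\begin{equation}\label{eq:diag}
D(\xi'\|\bar\sigma)=\rho^2\int_0^1(1-r)g_3(\rho r)\,dr\le\rho^2D(\xi\|\bar\sigma).
\end{equation}
For $j=1,2$, uniformity of $Y_j$ gives in the same way
\begin{equation}\label{eq:info}
I(Y_j;S)=D(\bar\sigma+W_j\|\bar\sigma)=\int_0^1(1-r)g_j(r)\,dr\ge\tfrac12\Gamma_{\bar\sigma}(W_j).
\end{equation}

For the remaining term, apply \eqref{eq:subadd} to the decompositions
\[
\xi'+r\rho W=\rho(\xi+rW)+(1-\rho)\bar\sigma,\qquad W=\sqrt\rho\,W+(1-\sqrt\rho)W .
\]
This yields
\[
\Gamma_{\xi'+r\rho W}(W)\le\Gamma_{\xi+rW}(W)+\frac{1-\sqrt\rho}{1+\sqrt\rho}\,\Gamma_{\bar\sigma}(W).
\]
Multiplying by $\rho^2(1-r)$ and integrating over $[0,1]$, we get
\begin{equation}\label{eq:offdiag}
D(\xi'+\rho W\|\xi')\le\rho^2D(\xi+W\|\xi)+\frac\kappa4\,\Gamma_{\bar\sigma}(W).
\end{equation}
Finally, $\Gamma_{\bar\sigma}(W)=\Gamma_{\bar\sigma}(W_1)+\Gamma_{\bar\sigma}(W_2)$, because the cross
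terms contain the factor $\Tr[P_1P_2]=0$. Combining \eqref{eq:splitR}--\eqref{eq:offdiag} proves
\eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
The cases $\rho\in\{0,1\}$ and $n=0$ are trivial. We use induction on $n$.
Write $R'=R_2\cdots R_n$ and $B'=B_2\cdots B_n$. Apply Lemma~\ref{lem:one} to the qubit $R_1$ with
$S=QB'$, and let $Y$ be the resulting measurement outcome. The lemma can be written as
\begin{equation}\label{eq:step}
\Df(B_1|QB')\le\rho^2\big[\Df(R_1|QB')-I(Y;QB')\big]+(\rho^2+\kappa)\,I(Y;QB').
\end{equation}
The bracket equals $H(YQB')-H(R_1QB')$. This is the relative entropy between the state on $R_1QB'$ and
its dephasing on $R_1$. The dephasing commutes with the noise on $R'$, so by data processing the bracket
is at most $H(YQR')-H(QR^n)$. Next, $\rho^2+\kappa\le1$ by \eqref{eq:kappa}, so
\[
(\rho^2+\kappa)\,I(Y;QB')\le(\rho^2+\kappa)\,I(Y;Q)+I(Y;B'|Q).
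\]
We also have the identities
\[
\Df(B^n|Q)=\Df(B_1|QB')+\Df(B'|Q),\qquad \Df(B'|Q)+I(Y;B'|Q)=\Df(B'|QY).
\]
Together with \eqref{eq:step}, these give
\begin{equation}\label{eq:step2}
\Df(B^n|Q)\le\rho^2\big[H(YQR')-H(QR^n)\big]+(\rho^2+\kappa)\,I(Y;Q)+\Df(B'|QY).
\end{equation}
Apply the induction hypothesis to the state of $QR'$ conditioned on each value of $Y$, and average:
\[
\Df(B'|QY)\le\rho^2\,\Df(R'|QY)+\kappa\,H(Q|Y).
\]
Substitute this into \eqref{eq:step2}. The terms multiplied by $\kappa$ add up to
$I(Y;Q)+H(Q|Y)=H(Q)$. The terms multiplied by $\rho^2$ add up to
\begin{multline*}
\big[H(YQR')-H(QR^n)\big]+\big[H(Y)+H(Q)-H(YQ)\big]+\big[n-1-H(YQR')+H(YQ)\big]\\
=\Df(R^n|Q)+H(Y)-1\le\Df(R^n|Q).
\end{multline*}
This completes the induction.
\end{proof}

\section{CR Generation with a Quantum Message}\label{sec:quantum}

We use the model of~\cite{DY23}. The parties share $\Phi_\rho^{\otimes n}$, where the protocol may
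choose $n$ freely. Alice applies a quantum operation to her halves. It produces her classical output
$X\in\{0,1\}^*$ and a $t$-qubit register $Q$, which she sends. Bob measures $Q$ together with his halves
$B^n$ and outputs $\hat X$. We require $X$ to have min-entropy at least $k$, where $k$ is a positive
integer. The protocol succeeds if $\hat X=X$.

The noise can be placed on Bob's side and postponed until after Alice's operation. So there is a state
$\sigma$ on $XQR^n$, with $\sigma_{R^n}$ maximally mixed, from which the actual state on $XQB^n$ is
obtained by applying $\NN$.

\begin{definition}
The rate $\rate(\rho)$ is the infimum of $\limsup_{k\to\infty}t/k$ over sequences of protocols whose
success probability tends to $1$. The capacity $\capa(\rho)$ is the supremum of the asymptotic rates, in
bits per transmitted qubit, at which Alice can send a classical message with vanishing error, given
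unlimited copies of $\Phi_\rho$~\cite{HHHLT01}.
\end{definition}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $\rho\in[0,1]$. If a protocol has min-entropy at least $k$ and succeeds with probability at least
$1-\epsilon$, then
\[
t\ge\frac{(1-\rho^2-\epsilon)k-2}{U(\rho)},
\]
whatever the number of copies it uses. In particular, $\rate(\rho)\ge(1-\rho^2)/U(\rho)$.
\end{theorem}

The following lemma limits what Bob can learn.

\begin{lemma}\label{lem:holevo}
Let $\sigma$ be a state on $XQR^n$, with $X$ classical, $\dim Q\le2^t$ and $\sigma_{R^n}$ maximally
mixed. Then
\[
I(X;QB^n)\le\rho^2I(X;R^n)+U(\rho)\,t .
\]
\end{lemma}

\begin{proof}
Let $m=H(Q|X)\in[0,t]$. Since $H(QB^n)\le t+n$,
\[
I(X;QB^n)\le t+n-H(QB^n|X)=t-m+\Df(B^n|QX).
\]
Applying Theorem~\ref{thm:contraction} for each value of $X$ gives
$\Df(B^n|QX)\le\rho^2\Df(R^n|QX)+\kappa m$. As $R^n$ is maximally mixed,
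\[
\Df(R^n|QX)=I(R^n;X)+I(R^n;Q|X)\le I(R^n;X)+2m .
\]
Therefore
\[
I(X;QB^n)\le\rho^2I(X;R^n)+(t-m)+(2\rho^2+\kappa)m .
\]
By \eqref{eq:kappa}, the last two terms add up to at most $U(\rho)t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first reduce the number of outputs. Go through Alice's possible outputs in order of decreasing
probability and collect them into classes, closing a class as soon as its probability exceeds
$2^{-k-1}$. Each class has probability at most $2^{-k}$, and there are at most $2^{k+1}$ classes.
Let both parties output the class of their string, with Bob answering arbitrarily if his string is in
no class. The success probability does not decrease, the min-entropy is still at least $k$, and now
$I(X;R^n)\le H(X)\le k+1$.

The event $X=\hat X$ has probability at least $1-\epsilon$ under the joint distribution, and at most
$2^{-k}$ under the product of the marginals. Data processing for the indicator of this event gives
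\[
(1-\epsilon)k-1\le I(X;\hat X)\le I(X;QB^n).
\]
By Lemma~\ref{lem:holevo}, the right side is at most $\rho^2(k+1)+U(\rho)t$.
\end{proof}

\begin{cor}\label{cor:cap}
For every $\rho\in[0,1]$ we have $\capa(\rho)\le U(\rho)$.
\end{cor}

\begin{proof}
Let $X$ be a uniform $k$-bit message, sent with $t$ qubits and error at most $\epsilon$.
Alice's encoding does not change the state of $R^n$, so $I(X;R^n)=0$. Fano's inequality and
Lemma~\ref{lem:holevo} give $(1-\epsilon)k-1\le U(\rho)t$.
\end{proof}

\subsection{The upper bound}\label{sec:upper}

As in~\cite{DY23}, a classical CR protocol can be run over any code for classical messages.

\begin{lemma}\label{lem:classical}
For every $\rho\in[0,1]$ we have $\rate(\rho)\le(1-\rho^2)/\capa(\rho)$.
\end{lemma}

\begin{proof}
Measuring $\Phi_\rho$ in the computational basis gives $\rho$-correlated uniform signs.
It suffices to show that with such signs, $\ell=\lceil(1-\rho^2+\eta)k\rceil$ classical bits are enough
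for every small $\eta>0$. This rate is known~\cite{AC98,GR16}. We recall an argument that gives a
uniform output and vanishing error. The case $\rho=0$ is trivial, so let $0<\eta<\rho^2$.

The parties divide their signs into $2^k$ equal blocks. Alice outputs the index $X$ of her block with
the largest sum, breaking ties at random, so $X$ is uniform. She sends its first $\ell$ bits. Among the
$2^{k-\ell}$ indices with this prefix, Bob picks the one with the largest sum on his side.

For fixed $k$, let the block length grow. The normalized sums converge to $g_j$ and
$g_j'=\rho g_j+\sqrt{1-\rho^2}\,z_j$, where all $g_j,z_j$ are independent standard Gaussians.
With probability tending to $1$ as $k\to\infty$, we have $g'_X=(\rho+o(1))\sqrt{2k\ln2}$.
Given $X$ and $g_X$, each other $g'_j$ is stochastically dominated by a standard Gaussian.
So, by a union bound, with probability tending to $1$ all competing values are at most
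$\sqrt{2(\rho^2-\eta/2)k\ln2}$, and Bob finds $X$.
\end{proof}

Since $\capa(\rho)\ge1$, Lemma~\ref{lem:classical}, Theorem~\ref{thm:lower} and
Corollary~\ref{cor:cap} give the following.

\begin{cor}
For $0\le\rho\le\rho_0$ we have $\rate(\rho)=1-\rho^2$ and $\capa(\rho)=1$.
\end{cor}

We now improve the code when the noise is weak. Write $h(s)=H(\Phi_s)$. The eigenvalues of $\Phi_s$ are
$\frac{1+3s}4$ and, three times, $\frac{1-s}4$. So $h$ is concave and strictly decreasing on $[0,1]$,
with $h(1)=0$ and $h'(s)=-\frac34\log\frac{1+3s}{1-s}$.

\begin{theorem}\label{thm:upper}
For all $0<\rho<1$ and $\rho_1<s\le1$,
\[
\capa(\rho)\ge1+\frac{1-h(\rho s)}{1-h(s)} .
\]
\end{theorem}

The choice $s=1$ recovers the standard rate $2-H(\Phi_\rho)$. The proof uses state redistribution, in
the case where it generates entanglement.

\begin{theorem}[\cite{YD09}, Theorem 1; see also \cite{DY08}]\label{thm:qsr}
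Let $\psi$ be a pure state on $QEBF$, where Alice holds $QE$, Bob holds $B$, and $F$ is inaccessible.
Suppose that
\[
q=\tfrac12I(Q;F|B)>0\qquad\text{and}\qquad e=\tfrac12\big(I(Q;B)-I(Q;E)\big)>0 .
\]
Given $N$ copies of $\psi$, Alice can transfer all the $Q$ systems to Bob by sending $qN+o(N)$ qubits,
and the parties gain $eN-o(N)$ EPR pairs, with error $o(1)$ in trace distance.
\end{theorem}

The protocol of~\cite{YD09} needs $o(N)$ EPR pairs to start. Alice can prepare and send these herself,
and this is included in the qubit count above.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\capa(\rho)\ge1$, we may assume $h(\rho s)<1$. Let $F$ purify a copy of $\Phi_\rho$ on $AB$.
Alice applies to $A$ a Stinespring isometry of $\Delta_s$, with output $Q$ and environment $E$, and keeps
both. The state on $QB$ is $\Phi_{\rho s}$. As $A$ was maximally mixed and the state on $QEBF$ is pure,
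\begin{gather*}
H(Q)=H(B)=H(QE)=H(BF)=1,\\
H(QB)=h(\rho s),\qquad H(QBF)=H(E)=h(s).
\end{gather*}
The rates in Theorem~\ref{thm:qsr} are therefore
\[
q=\frac{h(\rho s)-h(s)}2>0,\qquad e=\frac{2-h(\rho s)-h(s)}2>0 .
\]
The parties run state redistribution and use the resulting EPR pairs for noiseless superdense
coding~\cite{BW92}. Per copy, Alice conveys $2e$ bits and sends $q+e=1-h(s)$ qubits in total.
The ratio is the claimed rate.
\end{proof}

\begin{cor}
For $\rho_1<\rho<1$ we have $\capa(\rho)>2-H(\Phi_\rho)$. Moreover, as $\rho\to1$,
\[
2-6.3(1-\rho)\;\le\;\capa(\rho)\;\le\;\frac{1-\rho^2}{\rate(\rho)}\;\le\;
2-3.5(1-\rho)+O\big((1-\rho)^2\big).
\]
\end{cor}

\begin{proof}
Fix $\rho\in(\rho_1,1)$, so that $1-h(\rho)>0$. As $s\to1$, we have $h(\rho s)-h(\rho)=O(1-s)$, whereas
$h(s)/(1-s)\to\infty$. So for $s<1$ close enough to $1$,
\[
1-h(\rho s)>\big(1-h(\rho)\big)\big(1-h(s)\big),
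\]
and Theorem~\ref{thm:upper} gives the first claim.

Next take $s=0.96$, for which $h(s)<0.242$ and $s|h'(s)|=0.72\log97<4.76$.
Theorem~\ref{thm:upper} and the concavity of $h$ give
\[
2-\capa(\rho)\le\frac{h(\rho s)-h(s)}{1-h(s)}\le\frac{s|h'(s)|}{1-h(s)}\,(1-\rho)\le6.3(1-\rho).
\]
The middle inequality is Lemma~\ref{lem:classical}. The last follows from Theorem~\ref{thm:lower} and
the expansion of $U$ at $\rho=1$.
\end{proof}

\section{CR Generation with Small Success Probability}\label{sec:strong}

We now show that, for $\rho<2/3$, the rate $1-\rho^2$ cannot be lowered by accepting a constant, or even
subexponentially small, success probability.

\begin{theorem}\label{thm:strong}
Let $0<\rho<2/3$ and $C=1-\rho^2$. There is a constant $b\ge1$, depending only on $\rho$, such that for
all $\gamma\in(0,1)$, every protocol with min-entropy at least $k$ and success probability at least
$4\cdot2^{-\gamma k}$ satisfies
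\[
t\ge\Big(C(1-\gamma)-2\sqrt{C(1-C)\gamma}-b\gamma\Big)k .
\]
For $\rho\le1/2$ one may take $b=1$.
\end{theorem}

If the message $Q$ were classical, Bob's state $\omega$ would satisfy
$\omega\le\id_Q\otimes\omega_{B^n}$. The next lemma is our substitute for this inequality.

\begin{lemma}\label{lem:test}
Let $0<\rho<2/3$. There is a constant $b\ge1$, depending only on $\rho$ and equal to $1$ for
$\rho\le1/2$, with the following property. If $\omega$ is obtained from a state on $QR^n$ by applying
$\NN$ to $R^n$, and $0\le T\le\id$ acts on $QB^n$, then
\[
\big(\Tr[T\omega]\big)^{1+b}\le\Tr\big[T(\id_Q\otimes\omega_{B^n})\big].
\]
\end{lemma}

\begin{proof}
Write $\alpha=\Tr[T\omega]$, and write $\beta$ for the right side. We may assume $\alpha>0$.

\emph{Step 1: a family of bilinear maps.}
For $(x,y)\in\mathbb C^2$, define a bilinear map on $2\times2$ matrices by
\[
\BB_{x,y}(\id,O)=\BB_{x,y}(O,\id)=\Delta_\rho(O),\qquad
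\BB_{x,y}(P_i,P_j)=(x-y)\delta_{ij}\id+yP_iP_j .
\]
Checking on the Pauli basis shows that
\begin{equation}\label{eq:bil}
\BB_{\rho^2,\rho^2}(O,O')=\Delta_\rho(O)\Delta_\rho(O'),\qquad
\BB_{x,y}(O,O')=\BB_{x,-y}(O',O).
\end{equation}
Set
\[
u=\frac{x+2y-3\rho^2}{1+2\rho-3\rho^2},\qquad v=\frac{x-y}{1-\rho},\qquad
\Omega=\{(x,y):|u|\le1,\ |v|\le1\}.
\]
Let $V$ be a Stinespring isometry of $\Delta_\rho$. Thus $\Delta_\rho(O)=V^\dagger OV$, where $O$ acts as
the identity on the environment. We claim that for $(x,y)\in\Omega$ there is an operator $K$ with
$\|K\|\le1$ and
\begin{equation}\label{eq:rep}
\BB_{x,y}(O,O')=V^\dagger OKO'V\qquad\text{for all }O,O'.
\end{equation}
(This is the usual form of a completely contractive bilinear map~\cite{CS87}. We construct it directly.)

Write $P_jV=\rho VP_j+L_j$, where $L_j=(\id-VV^\dagger)P_jV$, and let $L=[L_1\ L_2\ L_3]$.
The $3\times3$ block matrix $J=\frac13[P_iP_j]_{ij}$ is an orthogonal projection, and
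\[
L^\dagger L=\big[\Delta_\rho(P_iP_j)-\rho^2P_iP_j\big]_{ij}
=(1+2\rho-3\rho^2)J+(1-\rho)(\id-J).
\]
So the ranges of $V$, $LJ$ and $L(\id-J)$ are mutually orthogonal. Let $K$ act on them as the scalars
$1$, $u$ and $v$, and as $0$ on their orthogonal complement. Then $\|K\|\le1$ and
\[
L^\dagger KL=(x+2y-3\rho^2)J+(x-y)(\id-J)=\big[\BB_{x,y}(P_i,P_j)-\rho^2P_iP_j\big]_{ij}.
\]
Since $V^\dagger P_iKP_jV=\rho^2P_iP_j+L_i^\dagger KL_j$, this proves \eqref{eq:rep} for pairs of Pauli
matrices. When $O$ or $O'$ is $\id$, it follows from $V^\dagger K=V^\dagger$ and $KV=V$.

\emph{Step 2: three estimates.}
Let $\psi=\sum_i|i\rangle_Q\otimes\psi_i$ purify the input state. Then
$\phi=V^{\otimes n}\psi=\sum_i|i\rangle_Q\otimes\phi_i$ purifies $\omega$.
Write $T=\sum_{i,j}|i\rangle\langle j|\otimes T_{ij}$, and consider the polynomial
\[
G(x,y)=\sum_{i,j,l}\big\langle\psi_i\big|\BB_{x,y}^{\otimes n}(T_{ij},T_{jl})\big|\psi_l\big\rangle .
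\]
Let $\tilde T=\sum_{i,j}|i\rangle\langle j|\otimes\NN(T_{ij})$. The first identity in \eqref{eq:bil}
gives
\begin{equation}\label{eq:G1}
G(\rho^2,\rho^2)=\langle\psi|\tilde T^2|\psi\rangle\ge\langle\psi|\tilde T|\psi\rangle^2=\alpha^2 .
\end{equation}
If $(x,y)\in\Omega$, then \eqref{eq:rep} gives
\begin{equation}\label{eq:G2}
|G(x,y)|=\big|\langle\phi|TK^{\otimes n}T|\phi\rangle\big|\le\|T\phi\|^2\le\alpha .
\end{equation}
If $(x,-y)\in\Omega$, let $K$ be the operator for that point. The second identity in \eqref{eq:bil} gives
$G(x,y)=\sum_{i,j,l}\langle\phi_i|T_{jl}K^{\otimes n}T_{ij}|\phi_l\rangle$.
Using $T_{jl}^\dagger=T_{lj}$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:G3}
|G(x,y)|\le\Big(\sum_{i,j,l}\|T_{lj}\phi_i\|^2\Big)^{1/2}
\Big(\sum_{i,j,l}\|T_{ij}\phi_l\|^2\Big)^{1/2}
=\Tr\big[T^2(\id_Q\otimes\omega_{B^n})\big]\le\beta .
\end{equation}

\emph{Step 3: combining the estimates.}
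If $\rho\le1/2$, then $4\rho^2\le1+2\rho-3\rho^2$ and $2\rho^2\le1-\rho$, so $(\rho^2,-\rho^2)\in\Omega$.
Hence \eqref{eq:G1} and \eqref{eq:G3} give $\alpha^2\le\beta$.

For general $\rho<2/3$, the point $(\rho/2,0)$ lies in the interior of $\Omega$. Indeed
$\rho/2<1-\rho$, and $|\rho/2-3\rho^2|<1+2\rho-3\rho^2$ reduces to $(3\rho-2)(4\rho+1)<0$. Let
\[
g(z)=G\big((1-z)\rho^2+z\rho/2,\ (1-z)\rho^2\big).
\]
Along this complex line, $u$ and $v$ are constant multiples of $z$, with constants of modulus less than
$1$. So \eqref{eq:G2} gives $|g|\le\alpha$ on a disc $|z|\le z_0$ with $z_0>1$.
By \eqref{eq:G3}, $|g|\le\beta$ on a disc $|z-1|\le\zeta$, which we take small enough to avoid $0$ and
the circle $|z|=z_0$. Both $z_0$ and $\zeta$ depend only on $\rho$.

In the region between the two circles, let $c\in(0,1)$ be the harmonic measure of the inner circle seen
from $0$. As $\log|g|$ is subharmonic,
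\[
\alpha^2\le|g(0)|\le\beta^c\alpha^{1-c}.
\]
This is the claim with $b=1/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $\mu_a=\Pr[X=a]\le2^{-k}$. Let $\sigma^a$ and $\omega^a$ be the states of $QR^n$ and $QB^n$ given
$X=a$, and let $\{O_a\}$ be Bob's measurement. Put $M_a=2^n\mu_a\sigma^a_{R^n}$. Then
\[
\sum_aM_a=\id,\qquad\tr M_a=\mu_a,\qquad\mu_a\omega^a_{B^n}=2^{-n}\NN(M_a).
\]
Fix $\lambda>0$, and let $\Lambda_a$ project onto the eigenspaces of $\NN(M_a)$ with eigenvalue at most
$\lambda$. With $T_a=\Lambda_aO_a\Lambda_a$ we have $O_a\le2T_a+2(\id-\Lambda_a)$. Therefore
\begin{equation}\label{eq:two}
\Pr[\text{Success}]\le2\sum_a\mu_a\Tr[T_a\omega^a]+2\sum_a\tr\big[(\id-\Lambda_a)\NN(M_a)\big].
\end{equation}

For the first sum, Jensen's inequality and Lemma~\ref{lem:test} give
\[
\Big(\sum_a\mu_a\Tr[T_a\omega^a]\Big)^{1+b}
\le\sum_a\mu_a\Tr\big[T_a(\id_Q\otimes\omega^a_{B^n})\big]
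\le\lambda2^{-n}\sum_a\Tr O_a\le\lambda2^t .
\]
For the second sum, let $\delta>0$, $q=1+\delta$ and $p=1+\rho^2\delta$.
Theorem~\ref{thm:king} and $0\le M_a\le\id$ bound it by
\[
\lambda^{-\delta}\sum_a\tr\big[\NN(M_a)^q\big]\le\lambda^{-\delta}\sum_a\mu_a^{q/p}
\le\lambda^{-\delta}\,2^{-k\delta C/p}.
\]
Choose $\log\lambda=(\gamma/\delta-C/p)k$, so that the last expression equals $2^{-\gamma k}$.
Since the success probability is at least $4\cdot2^{-\gamma k}$, the first sum in \eqref{eq:two} is at
least $2^{-\gamma k}$. Hence $\lambda2^t\ge2^{-(1+b)\gamma k}$, that is,
\[
t\ge\Big(\frac{C}{1+\rho^2\delta}-\frac\gamma\delta-(1+b)\gamma\Big)k .
\]
Take $\delta=\frac{\sqrt\gamma}{\rho(\sqrt C-\rho\sqrt\gamma)}$, which is positive because
$\rho<\sqrt C$. The first two terms then add up to $(\sqrt C-\rho\sqrt\gamma)^2$.
Expanding the square with $\rho^2=1-C$ proves the theorem.
\end{proof}

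\section{Discussion}

The vanishing-error rate $\rate(\rho)$ is now known for $\rho\le\rho_0\approx0.6748$, where quantum
messages do not help. They do help for $\rho_1<\rho<1$, where $\rho_1\approx0.7476$.
We do not know where the transition occurs, nor the exact rate above it.
Theorem~\ref{thm:upper} shows that the natural candidate $(1-\rho^2)/(2-H(\Phi_\rho))$ is not the
answer. It is also open whether Lemma~\ref{lem:classical} is always an equality.

For $\rho\ge2/3$, our lower bound degrades linearly with the error. It would be interesting to prove a
strong converse at the rate $(1-\rho^2)/U(\rho)$ in that range, uniformly in the number of copies.
All our bounds concern one-way communication, and the two-way question raised in~\cite{DY23} is not
addressed here.

\end{document}
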